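# The Price of Hard Coverage at All Levels at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor outputs a p-value, and hence a nested family of prediction sets indexed by the miscoverage level. Liu (2026) determined the set size needed to keep realized miscoverages within quota on every round at one level. We ask what it costs to meet the quota at every level with a single p-value, so that the level can be chosen after seeing the data.

For every coverage–efficiency frontier, one p-value matches the best single-level calibrator within a factor $O(\log T)$, simultaneously on a compact range of levels. This factor is necessary for a flat frontier. On curved frontiers, nesting is free to first order: the level-averaged price is $T^{1/3}$ times a weighted affine arc length of the frontier. Polygonal frontiers have a different price, $\Theta(\log^2T)$.

A tree of binary controllers attains Liu's rates at all regular levels without knowing the distribution. Its level-averaged excess over the oracle sets of the same score is $O(T^{1/3})$, with no geometric assumption.

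## 1 Introduction

A conformal p-value is valid at every miscoverage level (Vovk et al., 2005). Users can therefore share one predictor and apply their own cutoffs. This validity is probabilistic, and the realized number of miscoverages can run ahead of its nominal value. Liu (2026) studied a hard alternative: at a fixed level $\alpha$, the first $t$ rounds may contain at most $\alpha t$ miscoverages, on every stream.

A shared retrieval service shows why one level may not be enough. The service gives each document a p-value, and each client keeps the documents above a private cutoff. An auditor may choose yet another cutoff after reading the log. To honor all these quotas, the $i$-th smallest p-value among the first $t$ target documents must be at least $i/t$. This leads to our question: *how much more set size is needed to enforce the hard quota at all levels with one p-value than at each level separately?*

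At one level, Liu proved three rates under quadratic conditions on the coverage–efficiency frontier. The terminal price is $\Theta(\log T)$, the expected-prefix price is $\Theta(T^{1/3})$, and the retrospective price is $\Theta(\sqrt T)$.

Three difficulties arise with many levels. First, separate controllers cross, because a level that has just spent its slack must become more cautious than the level below it. Second, one miscoverage is charged to a whole interval of levels, so the slacks cannot be steered independently. Third, a frontier can have corners, flat pieces and singular curvature, and a p-value must serve all these levels.

We generate the binary digits of the p-value with a tree of single-level controllers. This gives nested sets and preserves every quota. Our contributions are as follows.

- We attain the three single-level rates simultaneously at all regular levels. After averaging over levels, the terminal bound needs no smoothness, and the prefix bound holds for every score.
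- We show that the worst-case expected-prefix price of nesting is a factor $\Theta(\log T)$.
- We find the coefficient of $T^{1/3}$ in the level-averaged price for every frontier. It is the same with and without nesting.

**Table 1.** Optimal level-averaged prices for an efficient score. The polygonal row averages over a compact range containing a corner.

| Criterion | Frontier | Separate levels | One p-value |
|---|---|---|---|
| Terminal | not affine on $(0,1)$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| Expected prefixes | any | $(\int K+o(1))T^{1/3}$ | $(\int K+o(1))T^{1/3}$ |
| Expected prefixes | polygonal | $\Theta(\log^2T)$ | $\Theta(\log^2T)$ |
| Expected prefixes | flat | $O(1)$ | $\Theta(\log T)$ |

## 2 Related Work

**The cost of pathwise coverage.** The closest work is Liu (2026). We use its protocol, cost decomposition, rank implementation and window coupling. Gui et al. (2026) measure the disagreement with an oracle that long-run coverage forces. Both papers fix one level.

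**Several levels.** Ding et al. (2025) obtain ordered quantile forecasts with long-run coverage at finitely many levels. Sarkar and Kuchibhotla (2023) give batch guarantees that hold simultaneously over levels with high probability. Neither studies the price of pathwise quotas. Our level-averaged size is the sum-of-p-values criterion of Vovk et al. (2016).

**Control under running constraints.** With only a terminal quota, the all-level problem is the sequential assignment problem of Derman et al. (1972), whose optimal policies are automatically nested. Prefix quotas remove that structure. For one queue, inverse-square and logarithmic cost–buffer laws go back to Berry and Gallager (2002) and Neely (2007). The Airy ground state (Ferrari and Spohn, 2005) and the cube-root time profile (Fang and Zeitouni, 2010) are familiar from constrained random walks. Our treatment of singular curvature follows Lutwak's (1991) variational definition of affine surface area.

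**Discrepancy.** The all-level quota is a one-sided discrepancy condition of the kind studied by Gnewuch et al. (2024). With zero widths, our tree produces the reflected van der Corput sequence. Dwivedi et al. (2019) use dyadic feedback to reduce two-sided discrepancy. Our logarithmic separation adapts the Riesz product of Halász (1981).

## 3 Notation and Problem Setup

**Online protocol.** The pairs $(X_t,Y_t)$ are i.i.d. with law $D$. A measure $\mu$ gives set size, and $B=\mu(\mathcal Y)<\infty$. A fixed score $s$ has continuous cdf $F$. Ties may be broken by a uniform variable appended to the feature. The allowed family $\mathcal C$ contains the threshold rules of $s$ and the full and empty rules.

At round $t$, the calibrator uses the past and a fresh seed to select a function $\pi_t(x,y)\in[0,1]$. Its level-$a$ rule $C_t^a(x)=\{y:\pi_t(x,y)>a\}$ must belong to $\mathcal C$. Put
$$P_t=\pi_t(X_t,Y_t),\qquad M_t(a)=\#\{i\le t:P_i\le a\},\qquad G_t(a)=at-M_t(a).$$

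**Definition 1 (All-level hard coverage).** A calibrator is *all-level feasible* if $G_t(a)\ge0$ for every $a\in[0,1]$, every round in its horizon, every stream and every seed.

**Frontier.** Let $j(q)$ be the least expected size of a randomized rule in $\mathcal C$ with miscoverage $q$. It is convex and nonincreasing, with $j(q)\le B(1-q)$. Write $j''(db)$ for its curvature measure on $(0,1)$, and $j''_{\rm ac}$ for the density of the absolutely continuous part. Set
$$v(a)=a(1-a),\qquad \lambda(a)=-j'_+(a),\qquad \psi_a(q)=j(q)-j(a)+\lambda(a)(q-a).$$

The oracle p-value is $u(x,y)=1-F(s(x,y))$. Let $\nu(S)=\mathbb E\,\mu\{y:u(X,y)\in S\}$. The oracle set at level $a$ has expected size $h(a)=\nu((a,1])$.

The score is *efficient* if $h=j$ on $(0,1)$. When $Y$ has a conditional density with respect to $\mu$, the negative density with randomized ties is efficient among all measurable rules, by the Neyman–Pearson lemma. Efficiency imposes no smoothness on $j$.

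**Prices.** Define
$$R_t(a)=\sum_{i\le t}\mu(C_i^a(X_i))-t\,h(a),\qquad \mathcal R_t(a)=\mathbb ER_t(a),\qquad \mathcal Q_T(a)=\max_{t\le T}\mathcal R_t(a).$$
For an efficient score these are Liu's prices. Let $\mathcal Q_T^\star(a)$ be the infimum of $\mathcal Q_T(a)$ over calibrators that know $D,T$ and obey the quota at level $a$ only.

Let $q_t(a)$ be the miscoverage probability of the selected rule $C_t^a$. That rule has expected size at least $j(q_t(a))$. For an efficient score, summing over rounds gives
$$\mathcal R_t(a)\ge\lambda(a)\,\mathbb EG_t(a)+\sum_{i\le t}\mathbb E\psi_a(q_i(a)).\tag{1}$$

## 4 Algorithms and Theoretical Guarantees

### 4.1 Decomposition over corners

Our calibrators have the form $\pi_t=p_t\circ u$ with $p_t$ nondecreasing, so $q_t(a)=|\{p_t\le a\}|$. For $b>0$ put
$$\Gamma_t(a,b)=\begin{cases}(q_t(a)-b)_+/b,&a<b,\\ (b-q_t(a))_+/b,&a\ge b,\end{cases}$$
and put $\Gamma_t(a,0)=\mathbf 1\{p_t(0)>a\}$.

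**Theorem 1 (Decomposition).** For an efficient score there is a measure $\beta$ of mass $B$ on $[0,1]$, equal to $b\,j''(db)$ on $(0,1)$, such that every calibrator of this form satisfies
$$\mathcal R_t(a)=\lambda(a)\,\mathbb EG_t(a)+\sum_{i\le t}\int\mathbb E\,\Gamma_i(a,b)\,\beta(db),\qquad 0<a<1.$$

*Remark.* A corner at $b$ is expensive only for levels near $b$, and the total weight of all corners is bounded. This is why averaging over levels can replace smoothness. The proof is in Appendix A.

### 4.2 Calibration algorithms

Call a density $\rho$ *admissible* if it is $C^2$ on $\mathbb R$, is supported in some $[0,\bar\xi]$, and has $\int|\rho'|^6/\rho^5<\infty$. Its Fisher information is $\mathcal I=\int\rho'^2/\rho$.

**Algorithm 1 (Level controller).** The parameters are a level $a$, an admissible $\rho$, and widths $L_n\ge0$ with $L_0=0$ and $\bar\xi|L_n-L_{n-1}|\le\min\{a,1-a\}$.

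1. Define reference counts $Z_n=\lfloor an-L_n\xi\rfloor$, where $\xi\sim\rho$.
2. On call $n$, after $m$ miscoverages, request $r_n=\mathbb P(Z_n=m+1\mid Z_{n-1}=m)$.
3. Count the input $z\in[0,1]$ as a miscoverage if $z<r_n$ or $r_n=1$.

The variable $\xi$ is never sampled. The controller only reproduces the marginal laws of $Z_n$, as in Markov mimicking (Gyöngy, 1986).

**Algorithm 2 (Tree).** Each dyadic interval $(l,r]\subseteq(0,1]$ runs Algorithm 1 at level $1/2$, with $\rho(x)\propto x^6(1-x)^6$ on $[0,1]$. An input $z$ starts at the root.

1. At a node with request $r$, move left if that node counts $z$ as a miscoverage, and replace $z$ by $z/r$.
2. Otherwise move right and replace $z$ by $(z-r)/(1-r)$.
3. Output the common point of the visited intervals. Only the true label's path updates the nodes.

We use three tunings:

- *Alternating:* $L_n=0$.
- *Anytime:* $L_n=\frac14(n-2)_+^{1/3}$.
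- *Fixed horizon:* $L_n=\frac14\min\{(n-2)_+,H-n\}^{1/2}$. The root has horizon $H=T$. The left and right children of a node have horizons $\lfloor H/2\rfloor$ and $\lceil H/2\rceil$.

Every node sends its first visit right and its second left. Visit numbers therefore decrease along a path until they reach one, after which all moves are to the right. The output is thus a well-defined dyadic right endpoint.

**Algorithm 3 (Conformal inputs).** When $F$ is unknown, give the tree the input
$$\hat u_t(x,y)=\frac{\#\{i<t:s(X_i,Y_i)\ge s(x,y)\}+\varpi_t}{t},\qquad\varpi_t\sim\mathrm{Unif}[0,1].$$

### 4.3 Upper bounds without knowing the distribution

Call a level $a$ *regular*, with constants $\lambda,c_+\ge0$, if every threshold rule with miscoverage $q$, including the full and empty rules, has expected size at most
$$h(a)-\lambda(q-a)+c_+(q-a)^2.$$
This is the upper half of Liu's Assumption 2, with $h(a)$ as benchmark.

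**Theorem 2 (Tree bounds).** Algorithms 2–3 are all-level feasible. For a universal $C$ and all $T\ge2$:

(i) For every score, the anytime tree satisfies $|\mathbb E\pi_t(x,y)-u(x,y)|\le Ct^{-2/3}$ for all $t,x,y$. Hence
$$\max_{t\le T}\int_0^1\mathcal R_t(a)\,da\le CBT^{1/3}.$$

(ii) For every efficient score, the fixed-horizon tree has $\int_0^1\mathcal R_T(a)\,da\le CB\log T$.

(iii) At every regular level, the fixed-horizon tree has $\mathcal R_T(a)\le C(\lambda+c_+)\log T$. The anytime tree has $\mathcal Q_T(a)\le C(\lambda+c_+)T^{1/3}$ and $\mathbb E\max_{t\le T}R_t(a)\le C(B+\lambda+c_+)\sqrt T$.

*Remark.* Part (iii) matches Liu's lower bounds wherever their hypotheses hold. Part (i) also covers learned scores whose geometry cannot be verified. The proof is in Appendix B.

**Proof sketch.** The slack at a midpoint is the average slack at the endpoints plus the node's own slack. This gives feasibility. A node at depth $k$ receives about $2^{-k}t$ visits, and its effect on the p-value is scaled by $2^{-k}$. The resulting errors sum geometrically.

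### 4.4 Lower bounds

Fix a nondegenerate compact interval $J\subset(0,1)$ on which $\lambda>0$, and let $x_0=\frac12\operatorname{dist}(J,\{0,1\})$. For $a\in J$ define
$$\Psi_a(x)=j(a+x)+j(a-x)-2j(a),\qquad \delta_T(a)=\max\{x\in[0,x_0]:Tx\Psi_a(x)\le1\}.$$
In Theorems 3 and 4, the constants $c,C>0$ depend only on $J$, $B$ and $\min_J\lambda$.

**Theorem 3 (Lower bounds).** Let the score be efficient and $T\ge2$.

(i) Every all-level feasible calibrator has
$$\int_0^1\mathcal R_T(a)\,da\ge\frac{\log T}{256}\int v(b)^2j''(db).$$

(ii) For every $a\in J$, $\ 1+\mathcal Q_T^\star(a)\ge c/\delta_T(a)$.

(iii) For every all-level feasible calibrator, every stream and every nondegenerate interval $I\subseteq[0,1]$,
$$\frac1{T|I|}\sum_{t<T}\int_IG_t(a)\,da\ge\frac{|I|\log_2T}{1536}-1.$$
In particular, $\int_J\mathcal Q_T(a)\,da\ge c\log T-C$.

*Remark.* Only (iii) uses nesting. Part (i) also holds for separate calibrators, and matches Theorem 2(ii) whenever $j''\ne0$. The proof is in Appendix C.

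**Proof sketch.** Binomial fluctuations force the requests to move, which gives (i) and (ii). For (iii), integrate the nonnegative slack against a nonnegative Riesz product.

### 4.5 The price of nesting

The calibrators in this section may know $D$ and $T$.

**Theorem 4 (At most a logarithmic factor).** For every efficient score and $T\ge2$, some all-level feasible calibrator satisfies
$$\mathcal Q_T(a)\le\frac{C\log T}{\delta_T(a)}\le C'\log T\,\bigl(1+\mathcal Q_T^\star(a)\bigr)\qquad\text{for all }a\in J.$$

*Remark.* A flat frontier shows that the factor cannot be reduced (Section 5). The theorem also determines the single-level price of every frontier up to this factor. The proof is in Appendix D.

**Proof sketch.** Place controllers on a grid with local spacing proportional to $\delta_T(a)$. Confine each request to its own part of the grid, and fill the gaps with alternating trees. Refine the grid gradually so that slack has time to accumulate.

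Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function, and define
$$K(a)=\omega\Bigl(\tfrac29\,\lambda(a)^2\,v(a)^2\,j''_{\rm ac}(a)\Bigr)^{1/3}.$$

**Theorem 5 (No first-order cost).** For every efficient score there are all-level feasible calibrators, one for each $T$, such that both $T^{-1/3}\mathcal Q_T$ and $T^{-1/3}\mathcal Q_T^\star$ converge to $K$ in $L^1(0,1)$. Consequently,
$$\inf_{\text{all-level feasible}}\int_0^1\mathcal Q_T(a)\,da=\Bigl(\int_0^1K(a)\,da+o(1)\Bigr)T^{1/3}.$$

*Remark.* The affine arc length of the frontier is $\int(j''_{\rm ac})^{1/3}$, and $\int K$ is a weighted version of it. The averaged price has order $T^{1/3}$ exactly when the curvature has a nonzero absolutely continuous part. In that case, the ratio of the nested price to the separate price tends to one. The proof is in Appendix E.

**Proof sketch.** Run nearly optimal controllers on a fine fixed grid, where they cross only $O(1)$ times in expectation. Anytime trees interpolate between them at negligible cost. Singular curvature lives on a null set of levels, so it can be given wide slack almost for free.

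## 5 Examples

**Corollary 1.** Let the score be efficient.

(a) *Flat frontier.* If $j(a)=B(1-a)$, then $\mathcal Q_T^\star(a)<B$ at every level. The optimal all-level value of $\int_0^1\mathcal Q_T$ is $\Theta(B\log T)$.

(b) *Polygonal frontier.* Suppose $j$ has finitely many linear pieces and a corner in the interior of $J$. Then $\int_J\mathcal Q_T^\star$ and the optimal all-level value of $\int_J\mathcal Q_T$ are both $\Theta(\log^2T)$.

(c) *Fractal curvature.* Suppose $j''$ is a self-similar Cantor measure of dimension $d\in(0,1)$ inside $J$, with mass $\asymp x^d$ on small balls of radius $x$ centered on its support. Then both quantities in (b) equal $T^{d/(d+2)}$ up to a factor $O(\log T)$.

Polygonal frontiers arise whenever the feature and label spaces are finite. Part (c) shows that every exponent between $0$ and $1/3$ occurs. The proof is in Appendix F.

## 6 Discussion

Hard coverage can be made a property of the p-value itself. On a curved frontier, each level already holds enough slack to absorb the demands of nesting. On a flat frontier, a single level needs only bounded slack, and the discrepancy of the p-value sequence determines the price.

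**Limitations and future work.** The efficiency results assume i.i.d. data, and Theorems 4 and 5 tune the calibrator to the frontier. For general singular curvature, our bounds leave a logarithmic gap. We do not know whether Theorem 2(ii) holds for inefficient scores. We report no experiments.

## References

- Berry, R. and Gallager, R. (2002). Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*.
- Derman, C., Lieberman, G. and Ross, S. (1972). A sequential stochastic assignment problem. *Management Science*.
- Ding, T., Gibbs, I. and Tibshirani, R. (2025). Calibrated multi-level quantile forecasting. Preprint.
- Dwivedi, R., Feldheim, O., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Relat. Fields*.
- Fang, M. and Zeitouni, O. (2010). Consistent minimal displacement of branching random walks. *Electron. Commun. Probab.*
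- Ferrari, P. and Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.*
- Gnewuch, M., Kritzer, P., Owen, A. and Pan, Z. (2024). Computable error bounds for quasi-Monte Carlo using points with non-negative local discrepancy. *Information and Inference*.
- Gui, Y., Barber, R. and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.
- Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Relat. Fields*.
- Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*.
- Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.
- Lutwak, E. (1991). Extended affine surface area. *Adv. Math.*
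- Neely, M. (2007). Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inf. Theory*.
- Sarkar, S. and Kuchibhotla, A. (2023). Post-selection inference for conformal prediction: trading off coverage for precision. Preprint.
- Vovk, V., Fedorova, V., Nouretdinov, I. and Gammerman, A. (2016). Criteria of efficiency for conformal prediction. *COPA*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Proof of Theorem 1

Efficiency makes $h$ convex on $(0,1)$, with $h(1-)=0$. Thus $\nu$ consists of a possible atom at zero and the density $\lambda(a)=\lambda(1-)+j''((a,1))$.

Let $\beta$ equal $b\,j''(db)$ on $(0,1)$, with atoms $\nu(\{0\})$ at zero and $\lambda(1-)$ at one. Then
$$\nu=\int\mathrm{Unif}[0,b]\,\beta(db),\qquad \lambda(a)=\int_{(a,1]}\frac{\beta(db)}b.$$
In particular, $\beta$ has mass $B$ and $\int\lambda\le B$.

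Under component $b>0$, the masses of $\{p_t>a\}$ and $(a,1]$ differ by
$$\frac{(b-q_t(a))_+-(b-a)_+}b=\mathbf 1\{a<b\}\frac{a-q_t(a)}b+\Gamma_t(a,b).$$
Under component zero they differ by $\Gamma_t(a,0)$. Integrate over $b$, sum over rounds, and use $\mathbb EG_t(a)=\sum_{i\le t}\mathbb E(a-q_i(a))$. ∎

## B Proof of Theorem 2

### B.1 The level controller

**Lemma 1.** Let $g_n$ be the slack of Algorithm 1 after $n$ calls. Put $L=L_{n-1}$ and $\Delta=|L_n-L_{n-1}|$. On every input sequence, $0\le g_n\le\bar\xi L_n+1$. For i.i.d. uniform inputs:

(a) $\mathbb Eg_n\le L_n\mathbb E\xi+1$.

(b) $\|r_n-a\|_6\le\bar\xi\Delta+C_\rho a/L$.

(c) $|\mathbb Er_n-a|\le C_\rho(\Delta+L^{-2}+L_n^{-2})$.

(d) If $L\to\infty$ and $L\Delta\to0$, then $L^2\mathbb E(r_n-a)^2\to v(a)^2\mathcal I/4$, uniformly in $n$.

*Proof.* The width condition gives $Z_n-Z_{n-1}\in\{0,1\}$. By induction, the count always lies in the support of $Z_n$, and it has the law of $Z_n$ under uniform inputs. This proves the pathwise bound and (a).

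Two integrations by parts against the sawtooth function show that the fractional part of $x-L\xi$ has mean $1/2+O(L^{-2})$, uniformly in $x$. Since $\mathbb Er_n=\mathbb EZ_n-\mathbb EZ_{n-1}$, part (c) follows.

Let $W$ be the fractional part of $a(n-1)-L\xi$. For $c\in[0,1]$ put $k_c(w)=\min\{cw,(1-c)(1-w)\}$. Integration by parts on each unit cell gives
$$\mathbb P(W\ge1-c\mid Z_{n-1})=c-\frac1L\,\mathbb E\Bigl[k_c(W)\frac{\rho'(\xi)}{\rho(\xi)}\Bigm|Z_{n-1}\Bigr].\tag{2}$$
The request lies between the values of (2) at $c=a\pm\bar\xi\Delta$. For these values $k_c\le2a$, so conditional Jensen gives (b).

At every $\xi$ with $\rho(\xi)>0$, the conditioning cell shrinks to $\xi$ as $L\to\infty$. Since $\int_0^1k_a=v(a)/2$, the conditional expectation in (2) tends to $v(a)\rho'(\xi)/(2\rho(\xi))$, whatever the offset of the cells. It is bounded in $L^6$, so it also converges in $L^2$. This proves (d). ∎

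### B.2 The tree

**Lemma 2.** Let $p_t$ be the tree's input–output map at round $t$, and let $q_t(a)=|\{p_t\le a\}|$.

(a) On every input sequence, $G_t\ge0$. The anytime tree has $G_t\le Ct^{1/3}$. The alternating tree has $G_t\le\log_2t+2$, as does the fixed-horizon tree at $t=T$.

(b) For i.i.d. uniform inputs,
$$\|q_t(a)-a\|_6\le C\bigl(a^{1-\gamma}\tau^{-\gamma}+\tau^{-1}\bigr).\tag{3}$$
Here $(\gamma,\tau)=(1/3,t)$ for the anytime tree, and $(\gamma,\tau)=(1/2,\min\{t,T-t+2\})$ for the fixed-horizon tree.

(c) For such inputs, the anytime tree has $|\mathbb Ep_t(z)-z|\le Ct^{-2/3}$ for every $z$.

*Proof.* **Visit counts.** Let $n_I$ count the visits to node $I$ before round $t$. Put $\bar n_I=n_I$ for the anytime tree and $\bar n_I=\min\{n_I,H_I-n_I\}$ for the fixed-horizon tree. By Lemma 1, each child $I'$ satisfies
$$|\bar n_{I'}-\bar n_I/2|\le2+\sqrt{\bar n_I}.$$
Hence $|\sqrt{\bar n_{I'}}-\sqrt{\bar n_I/2}|\le C$. Iterating shows that, at depth $k$ and on every input sequence,
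$$1+\bar n_I\asymp1+2^{-k}\tau.\tag{4}$$

**Slack.** If $I=(l,r]$ has node slack $g_I$, then
$$G_t\Bigl(\frac{l+r}2\Bigr)=\frac{G_t(l)+G_t(r)}2+g_I.\tag{5}$$
Since $G_t(0)=G_t(1)=0$, the slack is nonnegative at dyadic levels. Monotonicity of $M_t$ extends this to all levels.

Let $I_k$ be the depth-$k$ interval containing $a$. The slack grows at rate at most $t$ in $a$, so (5) gives
$$G_t(a)\le1+\sum_{k<\lceil\log_2t\rceil}g_{I_k}.$$
For the anytime tree, (4) bounds the summands by $C(1+t2^{-k})^{1/3}$. In the other two cases they are at most $1/2$. This proves (a).

**Independence.** Given the path taken so far, the rescaled input is uniform. We may therefore give each node an independent pre-sampled run of its controller, and let its $n$-th visit read the $n$-th entry. The runs at depths below $k$ determine all visit counts at depth $k$.

Write $d_I=r_I-1/2$ for the current deviation of node $I$. A node that has exhausted its horizon is unreachable, and we set $d_I=0$ there. Conditionally on the shallower runs, Lemma 1(b) and (4) give
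$$\|d_I\|_6\le C(2^k/\tau)^\gamma.\tag{6}$$

**Displacement.** The output lies in $I_k$ with probability $2^{-k}\Pi_k$, where $\Pi_k=\prod_{i<k}(1\pm2d_{I_i})$. Let $q^{(k)}$ interpolate $q_t$ linearly between the depth-$k$ endpoints. Then $q^{(0)}(a)=a$ and
$$|q^{(k+1)}(a)-q^{(k)}(a)|\le2\min\{a,2^{-k}\}\,|d_{I_k}|\,\Pi_k,\qquad |q_t(a)-q^{(k)}(a)|\le2^{-k}\Pi_k.$$
Put $k_*=\lceil\log_2\tau\rceil$. Successive conditioning in (6) gives $\|\Pi_k\|_6\le C$ for $k\le k_*$. Thus
$$\|q_t(a)-a\|_6\le C\sum_{k<k_*}\min\{a,2^{-k}\}(2^k/\tau)^\gamma+C/\tau,$$
which proves (b).

**Bias.** A node with request $1/2+d$ moves relative position $z$ within its interval to $z/(1+2d)$ on the left branch, or to $1-(1-z)/(1-2d)$ on the right branch. In both cases the displacement is
$$-2d\min\{z,1-z\}+O(d^2).$$
For $|d|\le1/4$ this is Taylor's formula, since the branch point is within $|d|$ of $1/2$. For larger $|d|$ it is immediate.

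The shallower runs determine the depth-$k$ node reached by a fixed input, its relative position there, and the node's visit count. By Lemma 1(b)–(c) and (4), the mean displacement at that depth is at most $C2^{-k}(2^k/t)^{2/3}$ in absolute value. Summing over $k$ proves (c). ∎

### B.3 From displacement to set size

Put $A_t(b)=\int_0^1\Gamma_t(a,b)\,da$. Always $A_t(b)\le2$.

**Lemma 3.** Suppose (3) holds at all levels, with $\gamma\in\{1/3,1/2\}$ and $\tau\ge1$. Then, for every $b\in[0,1]$,
$$\mathbb EA_t(b)\le C\bigl(b^{1-2\gamma}\tau^{-2\gamma}+\tau^{-1}\bigr).$$
The constant depends only on the constant in (3).

*Proof.* Write $e=q_t(a)-a$. Since $b\,\Gamma_t(a,b)\le(|e|-|a-b|)_+$,
$$b\,\mathbb E\Gamma_t(a,b)\le\min\bigl\{\|e\|_6,\ \|e\|_6^6/|a-b|^5\bigr\}.\tag{7}$$
Let $b'=\max\{b,1/\tau\}$. For $a>2b'$ we have $\Gamma_t(a,b)\le\mathbf 1\{|e|\ge a/2\}$, which has mean at most $C(a\tau)^{-6\gamma}$. These levels contribute at most $Cb'(b'\tau)^{-2\gamma}$.

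If $b\ge1/\tau$, then $\|e\|_6\le C\sigma$ for $a\le2b$, where $\sigma=b^{1-\gamma}\tau^{-\gamma}$. By (7), these levels contribute at most $C\sigma^2/b$.

If $b<1/\tau$, use $\mathbb E\Gamma_t\le\mathbb Eq_t(a)/b\le C/(b\tau)$ for $a<b$, and $\Gamma_t\le1$ for $b\le a\le2/\tau$. These levels contribute at most $C/\tau$. ∎

*Proof of Theorem 2.* Feasibility is Lemma 2(a).

Insertion ranks of continuous i.i.d. scores are independent and uniform, and they are independent of the order statistics. Hence the inputs at the true labels are i.i.d. uniform, and the tree's state is independent of the function $\hat u_t$.

With $U_i=u(X_i,Y_i)$, almost surely
$$\hat u_t=\frac{\#\{i<t:U_i\le u\}+\varpi_t}{t}.$$
This is nondecreasing in $u$ and has mean $u+(1/2-u)/t$. Lemma 2(c) now gives the first claim in (i). The second follows from $\int_0^1\mu\{\pi_t>a\}\,da=\int\pi_t\,d\mu$.

If the tree's miscoverage at a level is $q$, the issued rule has miscoverage $U_{(i)}$ for an index with $|i-tq|\le1$. Here $U_{(0)}=0$ and $U_{(t)}=1$, and the index is independent of the order statistics. The standard beta moment bound $\|U_{(i)}-i/t\|_6\le C\sqrt i/t$ adds at most $C(\sqrt{a/\tau}+1/\tau)$ to (3). Thus (3) also holds for the issued rules.

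Part (ii) follows from Theorem 1, Lemma 2(a), and Lemma 3 with $\gamma=1/2$, because $\sum_t1/\tau\le C\log T$.

At a regular level,
$$R_t(a)\le\lambda G_t(a)+c_+\sum_{i\le t}(q_i(a)-a)^2+N_t,$$
where $N_t$ is a martingale with increments bounded by $B+\lambda$. Lemma 2(a), (3) and Doob's inequality give (iii). ∎

## C Proof of Theorem 3

**A window inequality.** Fix a level $a$ and omit it from the notation. As in Liu's window argument, realize the miscoverage indicators as $\mathbf 1\{V_t\le q_t\}$, with fresh uniform variables $V_t$.

The $n$ rounds after time $t_0$ contain at most $an+G_{t_0}$ miscoverages. The number of these rounds with $V_t\le b$ is binomial and independent of $G_{t_0}$. Jensen's inequality therefore gives
$$\sum_{t=t_0+1}^{t_0+n}\mathbb E(b-q_t)_+\ge\mathbb E\bigl(\mathrm{Bin}(n,b)-an-\mathbb EG_{t_0}\bigr)_+.\tag{8}$$
We also use $\mathbb E(\mathrm{Bin}(n,b)-bn)_+\ge v(b)\sqrt n/4$ (Liu, 2026, Appendix C).

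**(i)** Write $v=v(b)$ and $x=a-b$. For $v/(8\sqrt T)\le x\le v/8$, take $t_0=0$ and $n=\lfloor(v/(8x))^2\rfloor$. The right side of (8) is at least
$$v\sqrt n/4-xn\ge v\sqrt n/8\ge\frac{v^2}{128x}.$$
Insert $\psi_a(q)\ge\int_{(0,a]}(b-q)_+\,j''(db)$ into (1). Integrating over $x$ and then over $b$ proves (i).

**(ii)** Let $Q=1+\mathcal Q_T(a)$ for a calibrator feasible at level $a$, and write $v=v(a)$. Take $n=\lceil(16Q/(\lambda v))^2\rceil$. By (1), $\mathbb EG_t\le v\sqrt n/16$ for all $t\le T$.

On every window of length $n$, (8) gives $\sum\mathbb E(a-q_t)_+\ge3v\sqrt n/16$. This sum minus $\sum\mathbb E(q_t-a)_+$ equals the change in expected slack. Hence both sums are at least $v\sqrt n/8$.

If $n\le T$, complete windows cover at least $T/2$ rounds. Apply Jensen's inequality separately to the two sides of $\psi_a$. This gives
$$Q\ge\frac T2\Psi_a(x),\qquad x=\frac{v}{8\sqrt n}\asymp\frac1Q.$$
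Thus $Tx\Psi_a(x)\le C$. Since $\Psi_a$ is nondecreasing, $\delta_T(a)\ge c/Q$.

If $n>T$, then $Q\ge c\sqrt T$. The slope of $j$ is bounded by $B/x_0$ on $[x_0,1]$, so
$$\Psi_a(x)\le Cx\quad(x\le x_0),\qquad \delta_T(a)\ge c/\sqrt T.\tag{9}$$
The same conclusion follows.

**(iii)** Write $I=[l,l+w]$. On the unit square define
$$H(x,y)=Tx(l+wy)-\#\{t\le Tx:P_t\le l+wy\}.$$
Feasibility gives $0\le H(x,y)\le G_{\lfloor Tx\rfloor}(l+wy)+1$.

Call a dyadic rectangle $S$ *empty* if its interior contains no point $(t/T,(P_t-l)/w)$. Let $h_S$ be its Haar function, equal to $1$ on its upper right quarter. The counting term is orthogonal to $h_S$ when $S$ is empty, so
$$\int Hh_S=Tw|S|^2/16.$$

Choose $n$ with $2T\le2^n<4T$, and put $\eta=Tw2^{-n}/16\ge w/64$. For $0\le k\le n$, let $f_k$ be the sum of $h_S$ over the empty rectangles of shape $2^{-k}\times2^{k-n}$. At least half of these rectangles are empty, so $\int Hf_k\ge\eta/2$.

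Consider a product of distinct $f_k$ whose extreme indices differ by $d\ge1$. It is a signed sum of Haar functions of disjoint empty rectangles of area $2^{-n-d}$. Its integral against $H$ is therefore at most $\eta2^{-d}$ in absolute value. Expanding a nonnegative product gives
$$0\le\int H\prod_{k=0}^n\Bigl(1-\frac{f_k}4\Bigr)\le\int H-(n+1)\eta\Bigl(\frac18-\frac1{16}\sum_{d\ge1}\Bigl(\frac54\Bigr)^{d-1}2^{-d}\Bigr).$$
The last bracket equals $1/24$. Thus $\int H\ge w(n+1)/1536$, which proves the pathwise bound. The bound on $\int_J\mathcal Q_T$ follows from (1). ∎

## D Proof of Theorem 4

**Grids.** Write $J=[l,r]$ and $\delta=\delta_T$. The identity $\Psi_a(x)=\int(x-|b-a|)_+\,j''(db)$ gives $\Psi_a(x)\le\Psi_{a'}(x+|a-a'|)$. Hence $\delta$ is 1-Lipschitz.

For $k\ge0$ put $\delta_k(a)=\max\{2^{-k}x_0,\delta(a)\}$. Partition $(l,r]$ into its maximal dyadic subintervals $I$ with $|I|\le\frac14\min_{\bar I}\delta_k$. These partitions refine as $k$ grows.

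By the Lipschitz property and maximality, $\delta_k$ varies by a factor at most $5/4$ on $\bar I$, and $|I|\ge2c_1\delta_k$ there for a constant $c_1>0$. Call the cell endpoints *grid points*. By (9), there are $O(\sqrt T)$ of them over all $k$.

**Calibrator.** Let $C_1$ be a large constant, and set the target slack to $\Lambda_k(a)=C_1\log T/\delta_k(a)$. Output $1$ for the first $\lceil\Lambda_0/l\rceil$ rounds. Then run stages $k=0,1,\ldots$, where stage $k$ lasts $\lceil C_1^24^k\log T\rceil$ rounds.

In stage $k$, a grid point $a$ requests $a-c_1\delta_k(a)$ if its slack is below $\Lambda_k(a)$, and $a+c_1\delta_k(a)$ otherwise. These requests are ordered. Map the oracle p-value as follows.

- Output $l$ if it is at most the first request.
- Output $1$ if it exceeds the last request.
- Otherwise, enter the cell whose endpoint requests bracket it, and descend by the alternating rule.

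Nodes keep their states between stages. If a grid point ever begins a round with slack below one, output $1$ from then on.

**Feasibility.** The last rule keeps every grid slack nonnegative. Each node within a current cell has always alternated. By (5), the slack inside a cell is at least the smaller endpoint slack. It is also at most the larger endpoint slack plus $\log_2T+2$. Levels below $l$ have no miscoverages, and levels in $[r,1)$ have the same count as $r$. So all quotas hold.

**Slack.** By Azuma–Hoeffding and a union bound, the following event has probability at least $1-C/T$: at every grid point and on every interval of $n$ rounds,
$$\Bigl|\sum\bigl(\mathbf 1\{P_t\le a\}-q_t(a)\bigr)\Bigr|\le2\sqrt{n\log T}.$$
Work on this event. Fix a stage and a grid point, and write $d=c_1\delta_k(a)$ and $\Lambda=\Lambda_k(a)$.

Over $n$ rounds that all begin on one side of $\Lambda$, the slack moves toward the other side by at least $dn/2-2\log T/d$. For large $C_1$ we have $1+2\log T/d\le\Lambda/10$. Over a full stage, $dn/2\ge c_1x_0^2C_1\Lambda/2$.

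Put $C_2=\max\{3,2/l\}$. It follows that, for large $C_1$, a slack that starts the stage in $[\Lambda/5,C_2\Lambda]$ stays in $[\Lambda/10,(C_2+1)\Lambda]$. If the stage is completed, that slack crosses $\Lambda$ and ends in $[0.9\Lambda,1.1\Lambda]$.

The starting condition holds at stage zero. It passes to the next grid by the within-cell slack bounds and $\Lambda_k\le\Lambda_{k+1}\le2\Lambda_k$. Thus the emergency rule is never used on this event, and $G_t(a)\le C\log T/\delta(a)$ throughout $J$.

**Size.** In stage $k$, every $a\in J$ has $|q_t(a)-a|\le\delta_k(a)$, and its rule lies on the frontier. Its excess over the supporting line is at most $\Psi_a(\delta_k(a))$.

Stages with $\delta_k(a)=\delta(a)$ contribute at most $T\Psi_a(\delta(a))\le1/\delta(a)$ in total. By (9), the other stages contribute at most
$$C\sum_{k:\,2^{-k}x_0>\delta(a)}2^k\log T\le\frac{C\log T}{\delta(a)}.$$
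The initial rounds cost $O(\log T)$, and the complementary event costs $O(1)$. Adding the slack term proves the first inequality. The second is Theorem 3(ii). ∎

## E Proof of Theorem 5

### E.1 Lower bound at almost every level

A convex function has a second-order expansion almost everywhere, with second derivative $j''_{\rm ac}$. Fix such a level with $\kappa=j''_{\rm ac}(a)>0$. Then $\lambda=\lambda(a)>0$. Put $v=v(a)$, $\ell=T^{1/3}$ and $c_*=2\omega^3v^2\kappa/27$.

**Lemma 4.** Fix $m>0$. If a feasible calibrator has $\mathbb EG_t\le m\ell$ throughout an interval of $n\le T$ rounds, including both endpoints, then on that interval
$$\sum\mathbb E\psi_a(q_t)\ge\frac{c_*n}{m^2\ell^2}-o(\ell).$$
The error term is uniform over calibrators and intervals.

*Proof.* On $(-\omega,\infty)$, the function $f=-\mathrm{Ai}'/\mathrm{Ai}$ satisfies $f'-f^2=-z$. As $z\to\infty$, we have $f\to\infty$, and $f'$ tends to zero through positive values.

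Fix $\varepsilon>0$ and smoothly truncate $f$ at a large height. This gives a function $\tilde f$ on $[\varepsilon-\omega,\infty)$ that is bounded, has two bounded derivatives, and satisfies $\tilde f'-\tilde f^2\ge-z-\varepsilon$.

Let $\theta=2\omega/(3m)$, and define $\Phi$ on $[0,\infty)$ by $\Phi(0)=0$ and $\Phi'(x)=v\kappa\theta\,\tilde f(\theta x+\varepsilon-\omega)$. Put $x=G_{t-1}/\ell$ and $e=q_t-a$. The slack increment has conditional mean $-e$ and second moment $v+(1-2a)e$. So the conditional mean increment of $\Phi(G/\ell)$ is
$$-\eta e+\frac{v\Phi''(x)}{2\ell^2}+O(\ell^{-3}),\qquad \eta=\frac{\Phi'(x)}\ell+O(\ell^{-2}).$$

Convexity and the second-order expansion give $\psi_a(a+e)-\eta e\ge-\eta^2/(2\kappa)-o(\ell^{-2})$, uniformly in $e$. Thus $\psi_a(q_t)$ plus the mean increment is at least
$$\ell^{-2}\Bigl\{\frac{v^2\kappa\theta^2}2(\omega-2\varepsilon-\theta x)-o(1)\Bigr\}.$$
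Sum and take expectations. Since $\Phi$ is Lipschitz, the boundary terms are $O(1)$. Finally, use $\mathbb Ex\le m$ and let $\varepsilon\downarrow0$. ∎

Suppose $\mathcal Q_T(a)\le R\ell$ along a sequence of horizons. Put $y_t=R-\ell^{-1}\sum_{i\le t}\mathbb E\psi_a(q_i)$. By (1), $y_t$ is nonincreasing, lies in $[0,R]$, and satisfies $\mathbb EG_t\le y_t\ell/\lambda$.

Fix $N$. The times with $y_t\in[(i-1)R/N,iR/N]$ form an interval. By Lemma 4, its length is at most $T\{R^3i^2/(c_*\lambda^2N^3)+o(1)\}$. Summing over $i\le N$ and letting $N\to\infty$ gives $R^3\ge3c_*\lambda^2=K(a)^3$. Hence
$$\liminf_{T\to\infty}T^{-1/3}\mathcal Q_T^\star(a)\ge K(a)\quad\text{for almost every }a.\tag{10}$$

### E.2 An all-level calibrator

**Parameters.** Fix $\varepsilon\in(0,1)$. There is an admissible $\rho$ with mean one and
$$\mathcal I\le(1+\varepsilon)\,16\omega^3/27.\tag{11}$$
To construct it, normalize $\mathrm{Ai}(x-\omega)^2\chi(x)^6$, where $\chi$ is a smooth cutoff with compact support in $(0,\infty)$. As the cutoffs exhaust the half-line, the Airy equation gives $\mathcal I/4+\mathbb E\xi\to\omega$. The AM–GM inequality gives $\mathcal I(\mathbb E\xi)^2\le16(\mathcal I/4+\mathbb E\xi)^3/27$. Rescaling to mean one yields (11).

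Fix also a continuous $m:[0,1]\to(0,\infty)$ and a grid $a_i=i/N$. Take $N$ so large that $m$ varies by a factor at most two on each cell. For $0<i<N$, run Algorithm 1 at level $a_i$ with widths $m(a_i)w_t$, where
$$w_t=\min\{c_0\sqrt t,\bar w_t\},\qquad \bar w_t=((1+\varepsilon)T-t)^{1/3}.$$
For a small constant $c_0$ and large $T$, the width condition holds. Every controller receives the oracle p-value on every round. Call its count *virtual*, and denote its request by $r^i$. Put $r^0=0$ and $r^N=1$.

**Calibrator.** Call a round *ordinary* if $|r^i-a_i|\le1/(4N)$ for all $i$. On such a round, the input lies between two consecutive requests $r^i,r^{i+1}$. Rescale it to $[0,1]$ and pass it to an anytime tree on $(a_i,a_{i+1}]$. On other rounds, output $1$ and update no tree.

At interior grid levels, the real count is at most the virtual count. Equation (5) then gives feasibility at all levels.

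**Exceptional rounds.** By Lemma 1(b) and Markov's inequality, round $t$ fails to be ordinary with probability $O(t^{-2})$. So the number $V$ of such rounds has bounded mean.

Virtual counts are within $O(\sqrt t)$ of $a_it$. Each tree therefore has at least $(t-1)/N-O(\sqrt t)-V$ visits before round $t$. Call a round *exceptional* if it is not ordinary, or if some tree has had fewer than $(t-1)/(2N)$ visits.

There are $O(1+V)$ exceptional rounds. Since $A_t\le2$, they add $O(1)$ to the level integral of the second term in Theorem 1. When bounding that term, we replace $p_t$ by the identity on these rounds.

**Slack.** Below, $o(\cdot)$ refers to letting first $T\to\infty$ and then $N\to\infty$. Each tree has at most $2T/N$ expected visits. Lemmas 1(a) and 2(a) give, uniformly in $a$ and $t$,
$$\mathbb EG_t(a)\le m(a)\bar w_t+o(T^{1/3}).\tag{12}$$

**Displacement.** For $a=a_i+\theta/N$, a nonexceptional round has
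$$q_t(a)-a=(1-\theta)(r^i-a_i)+\theta(r^{i+1}-a_{i+1})+(r^{i+1}-r^i)\bigl(q^{\rm tree}(\theta)-\theta\bigr).\tag{13}$$
The rescaled inputs are i.i.d. uniform and independent of the grid process, so Lemma 2(b) applies conditionally on that process. Thus (3) holds with $(\gamma,\tau)=(1/3,t)$ and a constant independent of $T$.

By Lemma 3, the initial $O(T^{2/3})$ rounds with $w_{t-1}<\bar w_{t-1}$ contribute $O(T^{2/9})$. On the remaining rounds, for large $T$, (13) and Lemma 1(b),(d) give
$$\|q_t(a)-a\|_6\le\frac{C_\rho a}{m(a)\bar w_t}+C\min\{a,N^{-1}\}^{2/3}t^{-1/3}+\frac Ct,\tag{14}$$
$$\mathbb E(q_t(a)-a)^2\le\frac{\mathcal I\,v(a)^2}{4m(a)^2\bar w_t^2}+o(t^{-2/3}),\tag{15}$$
uniformly in $a$ and $t$. The constants in (14) do not depend on $N$.

**Curvature.** Sums now run over these remaining rounds. By (14) and Lemma 3,
$$\sum_t\mathbb EA_t(b)\le C_{m,\rho,\varepsilon}\bigl((bT)^{1/3}+\log T\bigr).\tag{16}$$
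So an atom of $\beta$ at zero is negligible. An atom at one contributes nothing, since $\Gamma_t(a,1)=0$.

Fix $b\in(0,1)$ and apply (7) and (14). Levels with $|a-b|>1/N$ contribute $O(1)$ in total. For nearer levels, use $\sum_t\bar w_t^{-2}\le3\bar w_0+O(1)$. This gives
$$\sum_t\mathbb EA_t(b)\le\bigl(C_\rho\,m(b)^{-2}+o(1)\bigr)T^{1/3}.$$
Let $\beta_s$ be the singular part of $\beta$ on $(0,1)$. By (16) and dominated convergence, it contributes at most $(C_\rho\int m^{-2}d\beta_s+o(1))T^{1/3}$.

Next, approximate $j''_{\rm ac}$ in $L^1(b\,db)$ by a nonnegative $\phi\in C_c(0,1)$. By (16), the approximation error contributes an arbitrarily small multiple of $T^{1/3}$. With $e=q_t(a)-a$,
$$\int\Gamma_t(a,b)\,b\phi(b)\,db\le\frac{e^2}2\Bigl(\phi(a)+\sup_{|b-a|\le|e|}|\phi(b)-\phi(a)|\Bigr).$$
By (14) and Hölder's inequality, the term with the supremum has mean $o(t^{-2/3})$. By (11) and (15), the contribution of $\phi$ through round $t$ is at most
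$$(1+\varepsilon)\frac{2\omega^3v(a)^2\phi(a)}{9m(a)^2}(\bar w_0-\bar w_t)+o(T^{1/3}).$$

Add $\lambda(a)$ times (12). The main term is affine in $\bar w_t\in[0,\bar w_0]$, so it is largest at an endpoint. Integrating over $a$ and letting $\phi\to j''_{\rm ac}$ gives
$$T^{-1/3}\int\mathcal Q_T\le(1+\varepsilon)^{4/3}\int\max\Bigl\{\lambda m,\frac{2\omega^3v^2j''_{\rm ac}}{9m^2}\Bigr\}\,da+C_\rho\int\frac{d\beta_s}{m^2}+o(1).\tag{17}$$

**Choice of widths.** Both $\int\lambda$ and $\int v^2j''_{\rm ac}$ are at most $B$. In particular, $K$ is integrable by Hölder's inequality.

Set $m=n$ on a Lebesgue-null set carrying $\beta_s$. Elsewhere, let $m$ be $K/\lambda$ clipped to $[1/n,n]$, with $m=1$ where $\lambda=0$. The first integral in (17) is then at most $\int K+O(1/n)$, and the second is at most $B/n^2$.

Continuous functions with values in $[1/n,n]$ approximate this $m$ almost everywhere for $da+\beta_s$. Dominated convergence carries both bounds over to them. Let $n\to\infty$ and then $\varepsilon\to0$, and choose the parameters diagonally in $T$. We obtain all-level feasible calibrators with
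$$\limsup_{T\to\infty}T^{-1/3}\int\mathcal Q_T\le\int K.$$

By (10) and dominated convergence, $\int(K-T^{-1/3}\mathcal Q_T^\star)_+\to0$. Since $0\le\mathcal Q_T^\star\le\mathcal Q_T$, both claimed $L^1$ limits follow. ∎

## F Proof of Corollary 1

**(a)** At a single level, issue the empty set whenever $\lfloor at\rfloor$ increases, and the full set otherwise. This has price below $B$, as Liu observed.

The alternating tree ignores its input, so $\mathcal R_t(a)=BG_t(a)\le B(\log_2t+2)$. Theorem 3(iii) and (1) give the matching lower bound.

**(b)** By (9), $\delta_T(a)$ is at least a constant times the larger of $T^{-1/2}$ and the distance from $a$ to the nearest corner. Integrating Theorem 4 gives $O(\log^2T)$.

For the lower bound, let $b$ be a corner in the interior of $J$. Take $a=b+x$ with $T^{-1/4}\le x\le x_1$, where $x_1$ is a small constant. Then $\psi_a(q)\ge c(b-q)_+$. For a calibrator feasible at level $a$, put
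$$g=\max\{\mathcal Q_T(a)/\lambda(a),\,1/x\},\qquad n=\lceil g/x\rceil.$$

We use the standard reverse Chernoff bound: $\mathbb P\{\mathrm{Bin}(n,b)\ge n(b+y)\}\ge ce^{-Cny^2}$ for $0\le y\le(1-b)/2$, with constants depending on $b$. With $y=3x$, it shows that each window in (8) contributes at least $cge^{-Cnx^2}$.

If $n\le T$, summing over windows in (1) gives $ne^{Cnx^2}\ge cT$. This inequality is trivial if $n>T$. Since $Tx^2\ge\sqrt T$, it follows that $2gx\ge nx^2\ge c\log T$ for large $T$. Hence $\mathcal Q_T^\star(b+x)\ge c\log T/x$. Integrating over $x$ gives $\Omega(\log^2T)$.

**(c)** Let $\Delta(a)$ be the distance from $a$ to the support of $j''$. Then $\Psi_a(x)=0$ for $x\le\Delta(a)$. Also $\Psi_a(x)\le Cx^{1+d}$ always, and $\Psi_a(x)\ge cx^{1+d}$ for $x\ge2\Delta(a)$. Thus
$$\delta_T(a)\asymp\max\{\Delta(a),T^{-1/(d+2)}\}.$$
The $x$-neighborhood of the support has length $\asymp x^{1-d}$. Therefore $\int_J1/\delta_T\asymp T^{d/(d+2)}$. Theorems 3(ii) and 4 complete the proof. ∎
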